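# Scheduling Indivisible Coflows in Identical Parallel Networks within a Factor 1+ε and an Additive Delay Independent of the Number of Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

An identical parallel network consists of $m$ switches of size $N\times N$, called cores. An indivisible coflow must send all of its flows through one core. The known approximation ratios for the total weighted completion time of such coflows, $4m+1$ with release times and $4m$ without, grow with $m$. This paper shows that, if flows may be preempted at arbitrary times, this factor can be replaced by $1+\varepsilon$ and an additive term that does not depend on $m$. The bounds hold even against a single switch of speed $m$.

Let $\rho_k$ be the largest port load of coflow $k$, and let $\rho$ be a known upper bound on all $\rho_k$. We give an online algorithm that sends each coflow to a uniformly random core. On cores of speed $1+\varepsilon$, it reproduces any schedule of the single switch with expected delay $O(\rho\,\varepsilon^{-1}\log^4(N/\varepsilon))$ per coflow. For every $m\ge2$, an expected delay of $\Omega(\rho/\varepsilon)$ can be unavoidable, and so can a maximum delay of $\Omega(\rho/\varepsilon^2)$ when there are release times. On cores of unit speed, with arbitrary sizes, weights and release times, we obtain expected cost $(1+\varepsilon)\mathrm{OPT}+O(\varepsilon^{-3}\log^6(N/\varepsilon))\sum_k w_k\rho_k$ in time polynomial in the input size and $1/\varepsilon$.

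## 1 Introduction

A stage of a data-parallel application ends only when all of its transfers have arrived. A coflow [9] is such a group of transfers. Most of the theory of coflow scheduling treats the data center as one non-blocking switch. A large data center, however, obtains its bandwidth from several network cores that run side by side [15].

Chen [4] studied the total weighted completion time on $m$ identical cores. His approximation ratios are constant when the flows of a coflow may use different cores. They are linear in $m$ when coflows are indivisible. His linear programs view the $m$ cores as one resource of $m$ times the speed, and his analysis for indivisible coflows gives that whole factor back.

This raises a question about the architecture itself. If every coflow is tied to one core, how much worse are $m$ cores than one *big switch* with the same total bandwidth? A lone coflow is $m$ times slower, so some additive loss is inevitable. This paper determines that loss, in terms of the largest port load of a coflow, up to logarithmic factors.

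### 1.1 Related Work

On one switch, Qiu *et al.* [18] gave the first constant ratio. Ratios of 4 without release times and 5 with them followed [1, 22]. Rohwedder and Schnaars [19] improved both, and Cherniavskii *et al.* [7] reached 2.77 and 3.17. With continuous rates the ratio is essentially 2 [8], and any fixed ratio below 2 is NP-hard [20].

On $m$ identical cores, Chen [4] obtained $6-2/m$ for divisible coflows and $4m+1$ for indivisible ones. Each ratio drops by one without release times. Later work reduced the running time [5] and treated divisible coflows on heterogeneous cores [6]. The makespan problem for indivisible coflows is vector scheduling [2]. It has an $O(\log N/\log\log N)$-approximation [16] and nearly matching conditional hardness [21].

Comparing parallel machines with one fast machine goes back to Eastman *et al.* [10], and Chekuri *et al.* [3] convert schedules from the latter to the former. Their jobs occupy one resource, whereas a coflow occupies many ports and each flow needs two at once.

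Batching is standard for one switch with stochastic packet arrivals. At load $1-\varepsilon$ it gives delay $O(\varepsilon^{-2}\log N)$ [17], and Xu and Zhong [24] lowered the exponent using graph factors. Our inputs are adversarial, and the randomness comes from the algorithm.

We borrow the random $\alpha$-points of Goemans *et al.* [12]. The entropy estimate in Lemma 3.1 adapts the heat-kernel argument that Gurel-Gurevich *et al.* [13] used for the localization of electrical flows.

### 1.2 Our Contributions

Throughout, $0<\varepsilon\le1/2$ and preemption is allowed at arbitrary times. Let $\mathrm{OPT}_{\rm big}\le\mathrm{OPT}$ be the optimum on the big switch, and let $W$ be the total weight.

1. **Emulation (Theorem 3.5).** Suppose that flow sizes are known on release and that $\rho\ge\max_k\rho_k$ is known in advance. Then cores of speed $1+\varepsilon$ can follow any big-switch schedule online, with expected delay $O(\rho\,\varepsilon^{-1}\log^4(N/\varepsilon))$ for every coflow. The bound does not depend on $m$, the number of coflows or the length of the schedule.

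2. **Approximation (Theorems 4.2 and 4.4).** On cores of unit speed, we compute schedules whose expected cost exceeds $(1+\varepsilon)\mathrm{OPT}_{\rm big}$ by at most
$$O(\varepsilon^{-1}\log^4(N/\varepsilon))\,\rho W\qquad\text{or}\qquad O(\varepsilon^{-3}\log^6(N/\varepsilon))\sum_kw_k\rho_k .$$

3. **Lower bounds (Theorems 5.1 and 5.3).** For every $m\ge2$ and all small $\varepsilon$, the emulation bound and the first approximation bound are tight against the big switch, up to their logarithmic factors. With release times, the maximum delay can be $\Omega(\rho/\varepsilon^2)$. Thus the emulation bound cannot hold for all coflows simultaneously.

### 1.3 Organization

Section 2 fixes the model. Section 3 gives the emulation algorithm, and Section 4 applies it to the total weighted completion time. Section 5 proves the lower bounds. Section 6 compares the guarantees with earlier ones, and Section 7 concludes.

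## 2 Notation and Preliminaries

Each core has $N$ input ports and $N$ output ports. Coflow $k$ has a release time $r_k\ge0$, a weight $w_k>0$ and a nonzero $N\times N$ matrix of nonnegative integers. Each positive entry is a flow $f$ of size $d_f$ from an input to an output. The *load* of some data at a port is the amount of it that uses the port.

A schedule assigns each coflow to one core and gives each flow a piecewise constant rate, which is zero before its release. On a core of speed $\sigma$, the rates at any port sum to at most $\sigma$. By the Birkhoff–von Neumann theorem, this is equivalent to transmitting matchings with preemption at arbitrary times. Data with largest port load $D$ can be sent in time $D/\sigma$, using rates proportional to the amounts.

The big switch is one core of speed $m$. A schedule on $m$ unit-speed cores is also feasible on the big switch, so $\mathrm{OPT}_{\rm big}\le\mathrm{OPT}$.

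Fix a big-switch schedule with completion times $C_k$. For $\theta\in(0,1]$, let $\tau_f(\theta)$ be the first time at which a fraction $\theta$ of flow $f$ has been sent. Define
$$\tau_k(\theta)=\max_{f\in k}\tau_f(\theta),\qquad \bar C_k=\int_0^1\tau_k(\theta)\,d\theta\le C_k .$$
For uniform $\theta$, the probability that $\tau_f(\theta)$ lies in an interval equals the fraction of $f$ sent in that interval.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\rho_k$, $\rho$ | Largest port load of coflow $k$, and an upper bound on all $\rho_k$ |
| $W$ | $\sum_k w_k$ |
| $\mathrm{OPT}$ | Minimum total weighted completion time on $m$ unit-speed cores |
| $\mathrm{OPT}_{\rm big}$ | The same minimum on the big switch |
| $\bar C_k$ | Fractional completion time in the big-switch schedule |
| $\tilde C_k$ | Completion time in the schedule that we construct |

We use two published inequalities.

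**Bernstein–Freedman inequality [11].** Let $X$ be a sum of martingale differences, each at most $b$ in absolute value, whose conditional variances sum to at most $v$. Then
$$\Pr[X\ge t]\le\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

**Matrix Chernoff inequality [23].** Let $X$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $b$, with $\mathbb EX=\mathrm{Id}$. Then $X\succeq\frac12\mathrm{Id}$ with probability at least $1-ne^{-1/(8b)}$.

## 3 Emulation Algorithm for Indivisible Coflow Scheduling

Suppose that coflows go to random cores and are served in batches of length $B$, with $\rho=1$. Port loads then fluctuate by about $\sqrt B$. To absorb this with extra speed $\varepsilon$, we would need $B\ge\varepsilon^{-2}$.

We instead take $B$ close to $\varepsilon^{-1}$ and cancel the fluctuations by holding some data back. The held data joins a batch twice as long, which is balanced in the same way. Only about a fraction $2^{-\ell}$ of the coflows ever waits for a batch of length $2^\ell B$.

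Scale sizes and time so that $\rho=1$. Integrality is not used in this section. Put
$$s=\lceil\log_2(1/\varepsilon)\rceil,\quad \Gamma=\lceil\kappa\ln(N/\varepsilon)\rceil,\quad B=\frac{132(s+1)\Gamma^2}{\varepsilon},\quad T=2^sB,\quad M=12(s+1)^2N^2T .$$
We choose the absolute constant $\kappa$ so large that
$$\Gamma\ge s+1,\qquad \Gamma\ge1+\ln 2N,\qquad 2^{s+1}N\sqrt{12T}\,e^{-\Gamma/2}\le M^{-2}. \tag{1}$$
This is possible because $2^s$, $N$, $T$ and $M$ are bounded by fixed polynomials in $N/\varepsilon$ and $\Gamma$.

Cut time into *epochs* of length $T$, and halve each epoch $s$ times to form a binary tree. A *node* $I$ of level $\ell\in\{0,\dots,s\}$ is a half-open interval of length $|I|=2^\ell B$ that contains its right endpoint $\mathrm{end}(I)$. Nodes are ordered by right endpoint, with lower levels first in case of ties.

Let $\mu_I\in\mathbb R^{2N}$ be $1/m$ times the load vector of the data that the big switch sends during $I$. Every entry of $\mu_I$ is at most $|I|$. Set
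$$A_\ell=1-3\cdot2^{-\ell-2}\quad(0\le\ell<s),\qquad A_s=1 .$$

Each core has one batch for each node. For a fixed core, let $U_I$ be the load vector of all data in the batches of $I$ and its descendants. The *deviation* of a node $I$ of level $\ell$ is
$$\delta_I=\|U_I-A_\ell\,\mu_I\|_\infty .$$

> **Algorithm 1: tree-batch-scheduling**
>
> **Require:** a big-switch schedule, revealed over time.
>
> 1. When coflow $k$ is released, make three independent draws:
>    - a uniform core $h_k$;
>    - a uniform $\theta_k\in(0,1]$;
>    - a level $\ell_k$, equal to $\ell<s$ with probability $2^{-\ell-1}$ and to $s$ with probability $2^{-s}$.
>
>    The flows of $k$ inherit its core and level. Flow $f$ is *stamped* at time $\tau_f(\theta_k)$.
> 2. For each core $h$ and each node $I$ in order, do the following at time $\mathrm{end}(I)$.
>    - Put the data passed up by the children of $I$ into the batch of $I$.
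>    - Call a flow *adjustable* if it has core $h$, has the same level as $I$, and is stamped in $I$.
>    - If $I$ is a root, put all adjustable flows into its batch.
>    - Otherwise, put a fraction $\varphi_f\in[0,1]$ of each adjustable flow into the batch and pass the rest to the parent. Choose the fractions to minimize $\delta_I$.
> 3. Each core sends its batches in order, each one as early and as fast as possible.

The choice in step 2 is a linear program that uses only the past. A flow is stamped after its release, so the schedule is feasible. Only nodes that contain a stamp need to be processed.

The vector $U_I$ contains in full every flow of core $h$ and lower level that is stamped in $I$. Hence $\delta_I$ depends only on the draws, and not on the fractions chosen at other nodes.

### 3.1 Analysis

The main step is to show that deviations are much smaller than the fluctuations from which they arise.

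For a flow $f$ from input $i$ to output $j$, let $b_f=\mathbf 1_i-\mathbf 1_j\in\mathbb R^{2N}$. Fix a node $I$ and define
$$c_k=\sum_f d_fb_f,\qquad H_k=\sum_f d_fb_fb_f^{\top},\qquad H=\frac1m\sum_k\mathbb EH_k ,$$
where $f$ ranges over the flows of $k$ stamped in $I$. Both $c_k$ and $H_k$ depend only on $\theta_k$.

The vector $c_k$ is a load vector with the signs at the outputs reversed, so $\|c_k\|_\infty\le1$. The matrix $H_k$ is a graph Laplacian with degrees at most 1, so $\|H_k\|\le2$.

**Lemma 3.1.** Let $\lambda>0$, let $x$ be a port, and let $g=\lambda(H+\lambda\,\mathrm{Id})^{-1}\mathbf 1_x$. Then $g$ is a probability vector, and
$$\frac1m\sum_k\mathbb E\langle g,c_k\rangle^2\le\frac\lambda2\ln 2N .$$

*Proof.* We have $g=\int_0^\infty\lambda e^{-\lambda t}e^{-tH}\mathbf 1_x\,dt$. This is the distribution of the continuous-time random walk of $H$, started at $x$ and stopped at an exponential time. It is positive on the component of $x$ and zero elsewhere. Every flow stamped in $I$ is an edge of $H$, so we may restrict all sums to this component.

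The logarithmic mean is at most the arithmetic mean, which gives
$$\frac{(a-b)^2}{a+b}\le\frac12(a-b)(\ln a-\ln b)\qquad(a,b>0).$$
Every port load of $k$ is at most 1, so $\sum_fd_f(g_i+g_j)\le1$. By the Cauchy–Schwarz inequality,
$$\langle g,c_k\rangle^2\le\Big(\sum_fd_f(g_i+g_j)\Big)\sum_fd_f\frac{(g_i-g_j)^2}{g_i+g_j}\le\frac12\langle\ln g,H_kg\rangle .$$
The vector $g$ is not random, and $Hg=\lambda(\mathbf 1_x-g)$. The sum in the lemma is therefore at most
$$\frac12\langle\ln g,Hg\rangle=\frac\lambda2\Big(\ln g_x-\sum_vg_v\ln g_v\Big)\le\frac\lambda2\ln2N .\qquad\blacksquare$$

**Lemma 3.2.** Fix a core $h$ and a node $I$ of level $\ell$, and let $R_I=64\cdot2^\ell\Gamma^2$. Then
$$\mathbb E\,\delta_I^2\le2NT\qquad\text{and}\qquad\Pr[\delta_I>R_I]\le6Ne^{-\Gamma}.$$

*Proof.* If $\ell<s$, let $\xi_k=\mathbf 1[h_k=h]\big(\mathbf 1[\ell_k<\ell]+\frac12\mathbf 1[\ell_k=\ell]\big)$. If $\ell=s$, let $\xi_k=\mathbf 1[h_k=h]$. In both cases $\xi_k$ is independent of $\theta_k$, with $\mathbb E\xi_k=A_\ell/m$ and $\mathbb E\xi_k^2\le1/m$. Put
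$$z=\sum_k\big(\xi_kc_k-\mathbb E[\xi_kc_k]\big).$$
Up to the signs at the outputs, $U_I-A_\ell\mu_I$ equals $z$ at a root. At any other node it equals
$$z+\sum_{f\text{ adjustable}}\big(\varphi_f-\tfrac12\big)d_fb_f . \tag{2}$$
Thus $\delta_I\le\|z\|_\infty$. The variance of $z_v$ is at most $\frac1m\sum_k\mathbb E|c_k(v)|=\mu_I(v)\le T$. Summing over the ports proves the first claim.

Suppose that $I$ is a root. Since $T\le132\cdot4^s\Gamma^3$, we have $R_I^2\ge\Gamma(2T+4R_I/3)$. The Bernstein–Freedman inequality with $b=2$ gives $\Pr[\|z\|_\infty>R_I]\le4Ne^{-\Gamma}$.

Now let $\ell<s$. Put $\alpha=2^{-\ell-1}$ and $\lambda=64\Gamma^2/\alpha^2$, so that $R_I=\alpha\lambda/2$.

*Step 1: $z$ has a small potential.* Let $\psi=(H+\lambda\,\mathrm{Id})^{-1}z$. With $g$ as in Lemma 3.1, we have $\lambda\psi_x=\langle g,z\rangle$. This is a sum of independent centered terms, each at most 2 in absolute value. Its variance is at most $\frac\lambda2\ln2N$.

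For $t=\alpha\lambda/8$ we have $t^2=\lambda\Gamma^2$ and $\lambda\ln2N+4t/3\le\lambda\Gamma$. The Bernstein–Freedman inequality and a union bound show that, except with probability $4Ne^{-\Gamma}$,
$$\|\psi\|_\infty\le\alpha/8 . \tag{3}$$

*Step 2: the adjustable flows have large cuts.* Their Laplacian is
$$H'=\sum_k\mathbf 1[h_k=h,\ \ell_k=\ell]\,H_k,$$
and $\mathbb EH'=\alpha H$. The matrix $H'+\alpha\lambda\,\mathrm{Id}$ is a sum of independent positive semidefinite matrices of norm at most 2, once its constant part is split into small pieces. Its mean is $G=\alpha(H+\lambda\,\mathrm{Id})\succeq\alpha\lambda\,\mathrm{Id}$.

Multiply on both sides by $G^{-1/2}$ and apply the matrix Chernoff inequality with $b=2/(\alpha\lambda)$. Except with probability $2Ne^{-\alpha\lambda/16}\le2Ne^{-\Gamma}$,
$$H'+\alpha\lambda\,\mathrm{Id}\succeq\frac\alpha2(H+\lambda\,\mathrm{Id}). \tag{4}$$

*Step 3: cancelling $z$.* Assume (3) and (4). For a set $S$ of ports, let $\mathrm{cut}(S)=\mathbf 1_S^\top H\mathbf 1_S$ and $\mathrm{cut}'(S)=\mathbf 1_S^\top H'\mathbf 1_S$. Only edges that leave $S$ contribute to $\mathbf 1_S^\top H\psi$. Hence
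$$\Big|\sum_{v\in S}z_v\Big|=\big|\mathbf 1_S^\top(H+\lambda\,\mathrm{Id})\psi\big|\overset{(3)}{\le}\frac\alpha4\big(\mathrm{cut}(S)+\lambda|S|\big)\overset{(4)}{\le}\frac12\mathrm{cut}'(S)+R_I|S| .$$

Build an undirected network on the ports and one extra vertex. Each adjustable flow $f$ is an edge of capacity $d_f/2$. Each port is joined to the extra vertex by an edge of capacity $R_I$. The last display is the cut condition for routing the demand $-z$, with the extra vertex absorbing the balance.

By the max-flow min-cut theorem, there are numbers $y_f$ with $|y_f|\le d_f/2$ and $\|z+\sum_fy_fb_f\|_\infty\le R_I$. Taking $\varphi_f=\frac12+y_f/d_f$ in (2) gives $\delta_I\le R_I$. $\blacksquare$

For a fixed core, let $Z_p=2\sum_I\delta_I$, where $I$ ranges over the nodes of epoch $p$. A coflow can span many epochs, so these quantities are dependent. The next lemma shows that their excess over $\varepsilon T$ still does not accumulate.

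**Lemma 3.3.** Fix a core $h$ and an epoch $p$. Conditioned on any values of the draws of one coflow $k$,

(a) $\mathbb EZ_p\le\varepsilon T$;

(b) $\mathbb EY_p\le4$, where $Y_p=\max_{n\ge0}\sum_{p-n<p'\le p}(Z_{p'}-\varepsilon T)$.

*Proof.* A coflow contributes a vector in $[0,1]^{2N}$ to $U_I$. Changing its draws therefore changes the minimum $\delta_I$ by at most 1.

Redraw $k$ independently. Let $X_p=\sum_I(\delta_I-R_I)^+$, summed over epoch $p$, be computed after this redraw. The $X_p$ then have their unconditional distribution. An epoch has fewer than $2^{s+1}$ nodes, so
$$2\sum_I(R_I+1)\le130(s+1)2^s\Gamma^2\le\varepsilon T-2 .$$
It follows that
$$Z_p\le\varepsilon T+2(X_p-1). \tag{5}$$
By Lemma 3.2 and the Cauchy–Schwarz inequality, $\mathbb E(\delta_I-R_I)^+\le N\sqrt{12T}e^{-\Gamma/2}$. By (1), $\mathbb EX_p\le M^{-2}$. This proves (a).

For (b), let $F_n=\sum_{p-n<p'\le p}X_{p'}$. By (5), it suffices to show that $\mathbb E\max_n(F_n-n)^+\le2$. Since $F_n$ is nondecreasing in $n$ and $\mathbb EF_n\le nM^{-2}$, the indices $n\le M^2$ contribute at most 1.

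Fix $n>M^2$ and put $a=(s+1)N$. Let $a_j$ be $s+1$ times the total size of the flows of coflow $j$ that have core $h$ and are stamped in these $n$ epochs. Then
$$a_j\le a,\qquad\sum_j\mathbb Ea_j\le anT,\qquad\sum_j\mathbb Ea_j^2\le a^2nT .$$

Let $F_n^{(j)}$ be the value of $F_n$ when coflow $j$ is deleted and the vectors $\mu_I$ are kept. Each stamp lies in $s+1$ nodes, so $|F_n-F_n^{(j)}|\le a_j$.

Reveal the draws one coflow at a time. Since $F_n^{(j)}$ does not depend on the draws of $j$, the $j$-th difference of the Doob martingale of $F_n$ equals that of $F_n-F_n^{(j)}$. It is therefore at most $2a$ in absolute value, and its conditional variance is at most $\mathbb Ea_j^2$. For $t\ge n/2$ we obtain
$$\Pr[F_n-\mathbb EF_n\ge t]\le\exp\Big(-\frac{t^2}{2a^2nT+4at/3}\Big)\le e^{-t/(6a^2T)}=e^{-2t/M}.$$
As $\mathbb EF_n\le n/2$, integration gives $\mathbb E(F_n-n)^+\le\frac M2e^{-n/M}$. The sum of these terms over $n>M^2$ is at most $\frac M2(M+1)e^{-M}\le1$. $\blacksquare$

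The *work* of a batch is its largest port load.

**Lemma 3.4.** Fix a core and an epoch $p$. Consider any set of nodes of that epoch whose right endpoints lie in a time interval of length $D$. The total work of their batches is at most $D+2(s+1)B+Z_p$.

*Proof.* Let $\beta_\ell=A_\ell-A_{\ell-1}$, with $A_{-1}=0$. These numbers are positive, sum to 1, and satisfy $\beta_\ell\le2^{1-\ell}$.

Let $I$ have level $\ell$ and children $I',I''$. Its batch has load vector $U_I-U_{I'}-U_{I''}$, and $\mu_I=\mu_{I'}+\mu_{I''}$. So its work is at most
$$\beta_\ell|I|+\delta_I+\delta_{I'}+\delta_{I''},$$
where the last two terms are absent for a leaf.

The deviation terms sum to at most $Z_p$. The nodes of level $\ell$ in the set have total length at most $D+2^\ell B$. Multiplying by $\beta_\ell$ and summing over $\ell$ proves the lemma. $\blacksquare$

Lemmas 3.3 and 3.4 yield the main theorem.

**Theorem 3.5.** Fix any big-switch schedule of coflows with $\rho_k\le\rho$ and arbitrary release times. On $m$ cores of speed $1+\varepsilon$, tree-batch-scheduling sends each coflow through one core, and every coflow $k$ satisfies
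$$\mathbb E\tilde C_k\le\bar C_k+O\Big(\frac\rho\varepsilon\log^2\frac1\varepsilon\,\log^2\frac N\varepsilon\Big).$$

*Proof.* Condition on the draws of $k$ and consider core $h_k$. Let $I$ be the node of level $\min\{\ell_k+1,s\}$ that contains $\tau_k(\theta_k)$, and let $p$ be its epoch. All data of $k$ is in the batch of $I$ or in earlier batches.

Let $I_0$ be the last node, up to and including $I$, whose batch starts exactly at its right endpoint. The core works without pause from $\mathrm{end}(I_0)$ until it finishes the batch of $I$.

Let $D=\mathrm{end}(I)-\mathrm{end}(I_0)$, and suppose that the nodes from $I_0$ to $I$ belong to $n$ epochs. Then $nT\le D+2T$. Also $\varepsilon T\le2B$. Applying Lemma 3.4 in each of these epochs bounds the total work by
$$D+2(s+1)B+n\varepsilon T+Y_p\le(1+\varepsilon)D+(2s+6)B+Y_p .$$
The term $2(s+1)B$ appears only once because the nodes of each level tile the whole time axis. The length bound $D+2^\ell B$ in the proof of Lemma 3.4 therefore holds across all $n$ epochs together.

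The core has speed $1+\varepsilon$, so
$$\tilde C_k\le\mathrm{end}(I)+(2s+6)B+Y_p\le\tau_k(\theta_k)+|I|+(2s+6)B+Y_p .$$
Finally,
$$\mathbb E|I|=B\Big(\sum_{\ell<s}2^{-\ell-1}2^{\ell+1}+2^{-s}2^s\Big)=(s+1)B .$$
With Lemma 3.3(b), this gives $\mathbb E\tilde C_k\le\bar C_k+(3s+7)B+4$. Undoing the scaling multiplies the additive term by $\rho$. $\blacksquare$

## 4 Approximation Algorithm for the Total Weighted Completion Time

In this section the cores have unit speed. Minimizing $\sum_kw_kC_k$ on the big switch is hard, but Theorem 3.5 needs only the fractional completion times $\bar C_k$. These can be optimized by a linear program.

Let $0=t_0<t_1<\cdots$ consist of zero, the release times and the numbers $(\varepsilon/m)(1+\varepsilon)^j$ for $j\ge0$. Stop once the grid passes $\max_kr_k+\sum_fd_f$, a time by which some optimal big-switch schedule has finished. The variable $x_{fu}$ is the fraction of flow $f$ sent in $(t_{u-1},t_u]$. The variable $y_{ku}$ indicates that coflow $k$ completes in that interval.

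$$\begin{aligned}
\min\ \ &\sum_kw_k\sum_ut_{u-1}y_{ku}\\
\text{s.t.}\ \ &\textstyle\sum_ux_{fu}=1,\quad\sum_uy_{ku}=1&&\text{for all }f,k,\\
&\textstyle\sum_{u'\le u}y_{ku'}\le\sum_{u'\le u}x_{fu'}&&\text{for all }k,\ f\in k,\ u,\\
&\textstyle\sum_{f\text{ uses }v}d_fx_{fu}\le m(t_u-t_{u-1})&&\text{for all ports }v\text{ and all }u,\\
&x_{fu}=0&&\text{if }f\in k\text{ and }t_{u-1}<r_k,\\
&x,y\ge0 .
\end{aligned}\tag{6}$$

An optimal solution defines a big-switch schedule that sends the amount $d_fx_{fu}$ at a constant rate in interval $u$. Our first algorithm gives this schedule to Algorithm 1 and stretches the result by a factor $1+\varepsilon$. Our second algorithm first postpones large coflows and then uses epochs of doubling length.

### 4.1 Analysis

**Lemma 4.1.** The schedule obtained from (6) satisfies $\sum_kw_k\bar C_k\le(1+2\varepsilon)\mathrm{OPT}_{\rm big}$.

*Proof.* An optimal big-switch schedule gives a feasible solution of value at most $\mathrm{OPT}_{\rm big}$. If $\theta\le\sum_{u'\le u}y_{ku'}$, then $\tau_k(\theta)\le t_u$. Hence $\bar C_k\le\sum_ut_uy_{ku}$. The claim follows from $t_u\le(1+\varepsilon)t_{u-1}+\varepsilon/m$ and $\mathrm{OPT}_{\rm big}\ge W/m$. $\blacksquare$

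Stretching time by $1+\varepsilon$ turns a schedule for speed $1+\varepsilon$ into one for unit speed, and it respects release times. Lemma 4.1 and Theorem 3.5, applied with $\varepsilon/4$, give the following theorem.

**Theorem 4.2.** For indivisible coflows with arbitrary release times, a randomized algorithm with running time polynomial in the input size and $1/\varepsilon$ achieves
$$\mathbb E\sum_kw_k\tilde C_k\le(1+\varepsilon)\mathrm{OPT}_{\rm big}+O\big(\varepsilon^{-1}\log^4(N/\varepsilon)\big)\,\rho W .$$

This bound charges every coflow for the largest one. We now charge each coflow only for its own size.

**Lemma 4.3.** Let $Q>0$. Any big-switch schedule can be changed so that no coflow $k$ is served before time $Q\rho_k$, and so that the new fractional completion times satisfy
$$\bar C'_k\le\frac{\bar C_k+Q\rho_k/\varepsilon}{1-\varepsilon}.$$

*Proof.* Move the data of $k$ sent at time $t>0$ to time $t/\varepsilon^j$, where $j\ge0$ is the least integer with $t/\varepsilon^j\ge Q\rho_k$. Data sent by time $t$ is now sent by time $\max\{t,Q\rho_k/\varepsilon\}$.

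The data moved with exponent $j$ has rate at most $\varepsilon^jm$ at each port. The total rate is therefore at most $m/(1-\varepsilon)$, and stretching time by $1/(1-\varepsilon)$ restores feasibility. Rates remain piecewise constant, because the contributions from times near zero sum as a geometric series. $\blacksquare$

**Theorem 4.4.** For indivisible coflows with arbitrary release times, a randomized algorithm with running time polynomial in the input size and $1/\varepsilon$ achieves
$$\mathbb E\sum_kw_k\tilde C_k\le(1+\varepsilon)\mathrm{OPT}_{\rm big}+O\big(\varepsilon^{-3}\log^6(N/\varepsilon)\big)\sum_kw_k\rho_k .$$

*Proof.* Apply Lemma 4.3 with $Q=2T$ to the schedule of Lemma 4.1. Run Algorithm 1 on the result, at unit speed, with the epochs $(2^p,2^{p+1}]$ for $p\in\mathbb Z$. Each epoch is still halved $s$ times.

A coflow served in epoch $p$ has $\rho_k\le2^p/T$. Measured in units of $2^p/T$, the epoch has length $T$ and its coflows have port loads at most 1. Hence Lemmas 3.3(a) and 3.4, which concern a single epoch, apply. In the original units, $\mathbb EZ_p\le\varepsilon2^p$ and a leaf has length $2^{p-s}\le\varepsilon2^p$.

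Condition on the draws of $k$, and define $I$, $I_0$ and $p$ as in the proof of Theorem 3.5. Apply Lemma 3.4 separately in each epoch from that of $I_0$ to that of $I$. Since $2^p\le\tau_k(\theta_k)$, the conditional expectation of $\tilde C_k$ is at most
$$\mathrm{end}(I)+\sum_{p'\le p}(2s+3)\varepsilon2^{p'}\le\tau_k(\theta_k)+|I|+(4s+6)\varepsilon\,\tau_k(\theta_k).$$
Averaged over $\ell_k$, the length $|I|$ is at most $(s+1)\varepsilon\,\tau_k(\theta_k)$. Therefore
$$\mathbb E\tilde C_k\le\frac{1+(5s+7)\varepsilon}{1-\varepsilon}\Big(\bar C_k+\frac{2T\rho_k}{\varepsilon}\Big).$$
We have $T=O(s\Gamma^2/\varepsilon^2)$. Replace $\varepsilon$ by $\varepsilon/(c\ln(1/\varepsilon))$ for a large constant $c$, and apply Lemma 4.1. $\blacksquare$

## 5 Lower Bounds

Both bounds in this section apply to offline schedules computed in unlimited time. They hold for every $m\ge2$ and every $\varepsilon$ below an absolute constant.

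### 5.1 Expected Delay

**Theorem 5.1.** There is an instance without release times, with $\rho=2$ and $N=O(m/\varepsilon^2)$, for which
$$\mathrm{OPT}\ge(1+\varepsilon)\mathrm{OPT}_{\rm big}+\Omega(\rho W/\varepsilon).$$
Consequently, every randomized schedule on cores of speed $1+\varepsilon$ delays some coflow by $\Omega(\rho/\varepsilon)$ in expectation, relative to an optimal big-switch schedule.

*Proof.* Let $q$ be the power of two for which $\zeta=q/\sqrt m$ lies in $\big(\frac1{2000\varepsilon},\frac1{1000\varepsilon}\big]$. For small $\varepsilon$ we have $\zeta\ge192$. Put $V=q^2$.

For each nontrivial additive character $\chi:\mathbb F_q^2\to\{\pm1\}$, create two input–output pairs, $(\chi,+)$ and $(\chi,-)$. There are two kinds of coflows.

- For each $x\in\mathbb F_q^2$, a *test* coflow of weight 2 sends $1\pm\chi(x)$ units on each pair $(\chi,\pm)$.
- Each of $49V$ *filler* coflows has weight 1 and sends one unit on every pair.

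Thus $W=51V$. The cost is the sum of all completion times plus the sum of the completion times of the tests. Let
$$P=\sum_{i\le50V}\frac im+\sum_{i\le V}\frac im .$$

*The big switch.* Serve the tests first, in the same order on every pair. Start with $x=0$, and then take the nonzero points of the $q+1$ lines through the origin, line by line.

A nontrivial character sums to $q-1$ on one punctured line and to $-1$ on each of the others. So its prefix sums are at most $2q$ in absolute value, and its total is zero. The $i$-th test finishes by $(i+2q)/m$. For $i>V$, the $i$-th coflow finishes at $i/m$. Hence
$$\mathrm{OPT}_{\rm big}\le P+4V\zeta\qquad\text{and}\qquad\mathrm{OPT}_{\rm big}\le50\zeta^2W .$$

*The parallel network.* Every coflow has average load 1 over the pairs. A core therefore finishes at most $t$ coflows by time $t$. The $i$-th completion, among all coflows or among the tests, occurs no earlier than $i/m$. Put $t^*=3V/(2m)$.

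Suppose that more than $V/8$ tests finish after $t^*$. Each of them exceeds its bound $i/m$ among the tests by at least $V/(2m)$. The cost is then at least $P+V\zeta^2/16\ge P+12V\zeta$.

Otherwise, let core $h$ finish $n_h$ tests by time $t^*$. Then $n_h\le t^*\le3V/4$ and $\sum_hn_h\ge7V/8$. For $t\ge t^*$, the set $S$ of tests that core $h$ finishes by time $t$ satisfies $n_h\le|S|\le7V/8$. By Parseval's identity,
$$\sum_{\chi\ne1}\Big(\sum_{x\in S}\chi(x)\Big)^2=|S|(V-|S|).$$
So on some pair the load of $S$ exceeds $|S|$ by at least $\sqrt{|S|/8}\ge n_h/\sqrt{8t^*}$.

Summing over the cores, the number of coflows finished by time $t$ is at most
$$mt-\frac{7V/8}{\sqrt{8t^*}}\le m\Big(t-\frac\zeta4\Big).$$
For $i>3V/2$, the $i$-th completion comes after $t^*$, and hence no earlier than $i/m+\zeta/4$. There are at least $48V$ such indices, so the cost is again at least $P+12V\zeta$.

In both cases,
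$$\mathrm{OPT}-(1+\varepsilon)\mathrm{OPT}_{\rm big}\ge\Big(\frac8{51}-50\varepsilon\zeta\Big)\zeta W\ge\frac{\zeta W}{10}.$$
Finally, if every expected delay at speed $1+\varepsilon$ is at most $D$, then stretching gives $\mathrm{OPT}\le(1+\varepsilon)(\mathrm{OPT}_{\rm big}+DW)$. Hence $D=\Omega(1/\varepsilon)$. $\blacksquare$

### 5.2 Maximum Delay

For a sign vector $\sigma$ and a set $S$ of coordinates, write $\sigma(S)=\sum_{x\in S}\sigma(x)$.

**Lemma 5.2.** For every even $V$ there is a list of $1536V$ vectors $\sigma\in\{\pm1\}^V$, each with sum zero, with the following property. For every $S$ with $|S|\le3V/4$, the average of $|\sigma(S)|$ over the list is at least $\sqrt{|S|}/1100$.

*Proof.* Let $1\le n=|S|\le3V/4$, and let $\sigma$ be uniform among the sign vectors with sum zero. Then $\mathbb E\sigma(S)^2=n(V-n)/(V-1)\ge n/4$.

The expectation of a convex function of a sample sum is no larger without replacement than with it [14, Theorem 4]. So $\mathbb E\sigma(S)^4\le3n^2$. The Paley–Zygmund inequality gives $\Pr[\sigma(S)^2\ge n/8]\ge1/192$.

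Among $1536V$ independent vectors, at least $4V$ satisfy this inequality, except with probability $e^{-V}$. A union bound over the at most $2^V$ sets completes the proof, since $384\sqrt8<1100$. $\blacksquare$

**Theorem 5.3.** There is an instance with release times, $\rho=1$ and $N=O(m/\varepsilon^2)$, together with a big-switch schedule, such that every schedule on cores of speed $1+\varepsilon$ delays some coflow by $\Omega(\rho/\varepsilon^2)$.

*Proof.* Let $L=\lfloor(7000\varepsilon)^{-2}\rfloor$, $V=2mL$ and $J=\lceil1/\varepsilon\rceil$. For each vector $\sigma$ of Lemma 5.2, create inputs $u_\sigma,u'_\sigma$ and outputs $v_\sigma,v'_\sigma$. In round $j=0,\dots,J-1$, release the following coflows at time $2jL$.

- There are $V$ tests. For every $\sigma$, test $x$ sends one unit from $u_\sigma$ to $v'_\sigma$ if $\sigma(x)=1$, and from $u'_\sigma$ to $v_\sigma$ otherwise.
- There are $V/2$ fillers. Each sends one unit from $u_\sigma$ to $v_\sigma$ for every $\sigma$.

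The big switch serves the tests of a round in its first $L$ time units and the fillers in the next $L$.

Suppose that a schedule on the cores delays no coflow by more than $L/4$. The tests of different rounds are then served in disjoint windows of length $5L/4$.

Let $S_{jh}$ be the set of tests of round $j$ on core $h$. Their loads at $u_\sigma$ and $v_\sigma$ sum to $|S_{jh}|$ and differ by $|\sigma(S_{jh})|$. In particular,
$$|S_{jh}|\le2(1+\varepsilon)\frac{5L}4\le3L\le\frac{3V}4 .$$

Fillers need both $u_\sigma$ and $v_\sigma$. In each window they therefore lose the larger of these two loads. If core $h$ has $n_h$ fillers, then for every $\sigma$,
$$n_h+\sum_j\frac{|S_{jh}|+|\sigma(S_{jh})|}2\le(1+\varepsilon)\Big(2JL+\frac L4\Big).$$
Average over $\sigma$ and sum over $h$. Use Lemma 5.2 and the bound $\sum_h\sqrt{|S_{jh}|}\ge V/\sqrt{3L}$. Dividing by $mJ$ gives
$$2L+\frac{\sqrt L}{2000}\le(1+\varepsilon)\Big(2L+\frac L{4J}\Big)\le2L+3\varepsilon L .$$
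Thus $L\ge(6000\varepsilon)^{-2}$, which contradicts the choice of $L$. $\blacksquare$

## 6 Results and Discussion

Table 2 compares the guarantees for indivisible coflows on unit-speed cores with release times.

**Table 2: Bounds on the (expected) total weighted completion time**

| Source | Multiplicative term | Additive term |
|---|---|---|
| Chen [4] | $(4m+1)\,\mathrm{OPT}$ | none |
| Theorem 4.2 | $(1+\varepsilon)\,\mathrm{OPT}_{\rm big}$ | $O(\varepsilon^{-1}\log^4(N/\varepsilon))\,\rho W$ |
| Theorem 4.4 | $(1+\varepsilon)\,\mathrm{OPT}_{\rm big}$ | $O(\varepsilon^{-3}\log^6(N/\varepsilon))\sum_kw_k\rho_k$ |
| Theorem 5.1 (lower bound, $m\ge2$) | $(1+\varepsilon)\,\mathrm{OPT}_{\rm big}$ | $\Omega(\varepsilon^{-1})\,\rho W$ |

**Approximation ratio.** Let $\Lambda=\mathrm{OPT}/\sum_kw_k\rho_k$. This compares the optimal completion times with the transmission times in an empty network, and $\Lambda\ge1$. The ratio in Theorem 4.4 is
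$$1+\varepsilon+O\big(\varepsilon^{-3}\log^6(N/\varepsilon)\big)/\Lambda .$$
For fixed $\varepsilon$ it is polylogarithmic in $N$ on every instance. For a suitable $\varepsilon$ it tends to 1 as $\Lambda/\log^6(2N)\to\infty$, uniformly in $m$.

**The cost of indivisibility.** Let $\hat C=\mathrm{OPT}_{\rm big}/W$, and suppose that $\hat C\ge4\rho$. Taking $\varepsilon=\sqrt{\rho/\hat C}$ in Theorem 4.2 gives
$$\frac{\mathrm{OPT}-\mathrm{OPT}_{\rm big}}W=O\Big(\sqrt{\rho\hat C}\,\log^4\frac{N\hat C}\rho\Big).$$
The instances of Theorem 5.1 have a gap of $\Omega\big(\sqrt{\rho\hat C}\big)$. The optimum for divisible coflows lies between $\mathrm{OPT}_{\rm big}$ and $\mathrm{OPT}$, so the upper bound also limits what dividing coflows can gain.

**Online policies.** The delay in Theorem 3.5 does not grow with time, so it also bounds the increase in the response times $C_k-r_k$. Any online policy for the big switch can be simulated and followed on cores of speed $1+\varepsilon$ with this expected delay. The dispatcher needs no information about the coflows or the state of the cores.

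**Limitations.** When $m$ and $\Lambda$ are both small, the ratio $4m+1$ remains the better guarantee. Our schedules may preempt at fractional times, which those of [4] do not need to do on integer inputs. Finally, the hardness of any ratio below 2, already for $m=1$ [20], means that some additive term is needed in a polynomial-time guarantee with factor $1+\varepsilon$.

## 7 Concluding Remarks

With unrestricted preemption and extra speed $\varepsilon$, identical parallel cores can follow any schedule of one big switch while keeping every coflow on a single core. The expected delay is $\rho/\varepsilon$ up to factors polylogarithmic in $N/\varepsilon$, and uniformly random dispatch attains it. No offline assignment improves on this order in the worst case. For the total weighted completion time at unit speed, the factor $4m+1$ can accordingly be traded for $1+\varepsilon$ and an additive term independent of $m$.

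Two questions remain open: the exact logarithmic factors in Theorem 3.5, and the best exponent of $1/\varepsilon$ in Theorem 4.4, which lies between 1 and 3.
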